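\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Ab}{\boldsymbol{A}}
\newcommand{\Mb}{\boldsymbol{M}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\mb}{\boldsymbol{m}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
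\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof of the Convergence Rates of Payoff-based Learning
in Strongly Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates stated in \cite{TK22} for
payoff-based learning with feasible actions in strongly monotone games. These
are a mean squared error arbitrarily close to order $t^{-1/2}$ with one-point
feedback, and $O(1/t)$ with two-point feedback. We compare the iterates with a
rescaled copy of the Nash equilibrium, so that no smoothed game and no
auxiliary equilibrium has to be studied. The pseudo-gradient only needs to be
Lipschitz on the action set for the first rate, and continuous for the second.
\end{abstract}

\section{Introduction}\label{sec:intro}

In payoff-based learning, each player of a game looks for a Nash equilibrium
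while observing nothing but the values of her own cost. The usual method is to
perturb a current state at random, turn the observed cost into a gradient
estimate, and take a projected step. To leave room for the perturbation, the
state is projected onto a shrunk copy of the action set.

For strongly monotone games and one-point feedback, Bravo, Leslie and
Mertikopoulos \cite{BLM} bounded the mean squared error after $t$ steps by
$O(t^{-1/3})$. Tatarenko and Kamgarpour \cite[Theorems 2 and 3]{TK22}, building
on \cite{TK19}, brought the exponent arbitrarily close to $1/2$ for Gaussian
sampling, and obtained $O(1/t)$ for two-point feedback. Drusvyatskiy, Fazel and
Ratliff \cite{DFR} independently reached the exponent $1/2$ for spherical
sampling with a fixed radius, assuming that the pseudo-gradient has a Lipschitz
Jacobian. Both one-point proofs introduce a smoothed game on the shrunk set,
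show that it is strongly monotone, and locate its equilibrium. In \cite{TK22}
the motion of this equilibrium in time must be controlled as well. The later
work \cite{TK23} has a shorter argument, but for an algorithm that does not
shrink the action set and queries the costs outside it. For feasible queries it
refers back to \cite{TK22}.

Our proof rests on two observations. First, the Nash equilibrium $\ba^*$
minimizes the linear function $\ip{\Mb(\ba^*)}{\cdot}$ over the action set
$\Ab$, where $\Mb$ is the pseudo-gradient. Hence $(1-\rho)\ba^*$ minimizes the
same function over $(1-\rho)\Ab$. If the error is measured from this explicit
point, then smoothing, shrinking and the motion of the set together amount to
one small bias, which enters the error recursion squared. Second, the observed
cost is a bounded Lipschitz function of the Gaussian sample. One integration by
parts therefore gives the mean of the estimator, and the behavior of the costs
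outside $\Ab$ never matters.

The ingredients have precedents. Shrinking by dilation, with a dilated
comparison point, goes back to \cite{FKM}. The first observation appears, as an
identity of normal cones, in the proof of \cite[Lemma 4]{DFR}, which is the
closest earlier argument. There it bounds the distance to an auxiliary
equilibrium, whereas here it makes that equilibrium unnecessary. Squaring a bias
by Young's inequality is standard for biased stochastic gradients; see
\cite{AS}, and \cite{MKF} for a recent use in games with a fixed projection set.
Gaussian integration by parts is Stein's identity \cite{Stein}; see \cite{NS}
for Gaussian smoothing of Lipschitz functions.

Our contribution is the resulting proof of both rates
(Theorems~\ref{th:one} and~\ref{th:two}). It uses one lemma on the estimator and
one classical recursion, both proved here, and it needs less regularity than
\cite{TK22}. Two points in the original statement require care. The set
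$(1-\rho)\Ab$ is not formally defined there. We read it literally, as a dilation
about an interior point, and treat the other possible reading in
Proposition~\ref{prop:parallel}, where the one-point rate turns out to be false
for general convex sets. Also, for an equilibrium on the boundary, the loss
$\varepsilon$ in the printed exponent has to be $2\varepsilon$. This is harmless
because $\varepsilon$ is arbitrary (Remark~\ref{rem:eps}).

Section~\ref{sec:problem} describes the class of games and
Section~\ref{sec:alg} the algorithm. Section~\ref{sec:rate} proves the two rates
and discusses their hypotheses, and Section~\ref{sec:conclusion} concludes. The
supporting statements are proved in the Appendix.

\section{Problem Formulation}\label{sec:problem}

There are $N$ players. Player $i$ has an action set $A_i\subset\R^d$ and a cost
$J_i:\R^{Nd}\to\R$. We put $\Ab=A_1\times\dots\times A_N$, and write
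$\ba=(\ba^i,\ba^{-i})$ for a joint action. The closed Euclidean ball with center
$\bx$ and radius $\rho$ is $B(\bx,\rho)$.

\begin{assumption}\label{as:convex}
Each $A_i$ is nonempty, compact and convex. Each $J_i$ is continuously
differentiable, and is convex in $\ba^i$.
\end{assumption}

\begin{assumption}\label{as:mon}
For some $\nu>0$, the pseudo-gradient $\Mb=(\Mb_1,\dots,\Mb_N)$,
$\Mb_i=\nabla_{\ba^i}J_i$, satisfies
\[
\ip{\Mb(\bx)-\Mb(\by)}{\bx-\by}\ge\nu\|\bx-\by\|^2
\qquad\text{for all }\bx,\by\in\Ab .
\]
\end{assumption}

A Nash equilibrium is a point $\ba^*\in\Ab$ such that $\ba^{*i}$ minimizes
$J_i(\cdot,\ba^{*-i})$ over $A_i$ for every $i$. We use its standard
characterization.

\begin{theorem}[{\cite[Proposition 1.4.2 and Theorem 2.3.3]{FP}}]
Under Assumptions~\ref{as:convex} and~\ref{as:mon} there is exactly one Nash
equilibrium $\ba^*$. It is the unique point of $\Ab$ satisfying
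\begin{equation}\label{eq:VI}
\ip{\Mb(\ba^*)}{\bx-\ba^*}\ge0\qquad\text{for all }\bx\in\Ab .
\end{equation}
\end{theorem}

\section{Payoff-based Algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the procedure of \cite{TK22}. The index $j\in\{1,2\}$ is
the number of cost evaluations per step. In both cases the parameters have the
form
\begin{equation}\label{eq:param}
\gamma_t=\frac{4}{\nu t},\qquad \sigma_t=\frac{b}{t^{s}},\qquad
\rho_t=\frac{c}{t^{r}},\qquad b,c>0,\quad 0<r<s .
\end{equation}

\begin{algorithm}[ht]
\caption{Payoff-based learning, as run by player $i$}\label{alg}
\begin{algorithmic}
\Require $j\in\{1,2\}$ and an arbitrary initial state $\bmu^i(1)\in\R^d$.
\For{$t=1,2,\dots$}
\State Draw an independent standard Gaussian vector $\bet^i(t)\in\R^d$.
\State Set $\bxi^i(t)=\bmu^i(t)+\sigma_t\bet^i(t)$ and play
$\ba^i(t)=\Proj_{A_i}[\bxi^i(t)]$.
\State If $j=1$, set $\mb^i_1(t)=J_i(\ba(t))\,\bet^i(t)/\sigma_t$.
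\State If $j=2$, set
$\mb^i_2(t)=\big(J_i(\ba(t))-J_i(\bmu(t))\big)\,\bet^i(t)/\sigma_t$.
\State Set $\bmu^i(t+1)=\Proj_{(1-\rho_t)A_i}[\bmu^i(t)-\gamma_t\mb^i_j(t)]$.
\EndFor
\end{algorithmic}
\end{algorithm}

Symbols without the index $i$ denote joint vectors. Let
$\Ab_\rho=\{(1-\rho)\bx:\bx\in\Ab\}$. Projection onto a product acts on each
factor separately, so
\[
\ba(t)=\Proj_{\Ab}[\bxi(t)],\qquad
\bmu(t+1)=\Proj_{\Ab_{\rho_t}}[\bmu(t)-\gamma_t\mb_j(t)] .
\]
For the dilation to move $\Ab$ away from its boundary, its center must be an
interior point.

\begin{assumption}\label{as:ball}
$B(\boldsymbol 0,R)\subseteq\Ab$ for some $R>0$.
\end{assumption}

By convexity, this gives
\begin{equation}\label{eq:margin}
B(\bx,R\rho)\subseteq\Ab\qquad\text{for all }\bx\in\Ab_\rho,\quad 0\le\rho\le1 .
\end{equation}
Assumption~\ref{as:ball} is explicit in \cite{FKM,DFR}. It is implicit in
\cite{TK22}, where the proof of Lemma~4 uses \eqref{eq:margin} with $R=1$.
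Section~\ref{sec:disc} shows that convergence can fail without it.

We write $\E_t$ for the expectation given $\bet(1),\dots,\bet(t-1)$; these
vectors determine $\bmu(t)$. All estimates below are meant for $t$ beyond a
deterministic threshold, and the constants in $O(\cdot)$ are deterministic and
independent of $t$. In particular, $\bmu(t)\in\Ab_{\rho_{t-1}}\subseteq\Ab$.
The next lemma says that both estimators are nearly unbiased for the
pseudo-gradient at the action actually played.

\begin{lem}\label{lem:est}
Under Assumptions~\ref{as:convex} and~\ref{as:ball}, with the parameters
\eqref{eq:param}, we have for $j=1,2$
\[
\E_t\mb_j(t)=\E_t\Mb(\ba(t))+O(1/t),\qquad
\E_t\|\ba(t)-\bmu(t)\|=O(\sigma_t).
\]
Moreover, $\E_t\|\mb_1(t)\|^2=O(\sigma_t^{-2})$ and $\E_t\|\mb_2(t)\|^2=O(1)$.
\end{lem}
The proof is given in Appendix~\ref{app:est}.

\section{Convergence Analysis}\label{sec:rate}

Put $\bw=\ba^*$ if $\ba^*$ is on the boundary of $\Ab$, and
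$\bw=\boldsymbol 0$ if it is interior. For all small $\rho>0$,
\begin{gather}
\ba^*-\rho\bw\in\Ab_\rho,\label{eq:in}\\
\ip{\Mb(\ba^*)}{\bx-(\ba^*-\rho\bw)}\ge0
\qquad\text{for all }\bx\in\Ab_\rho .\label{eq:sign}
\end{gather}
In the boundary case, \eqref{eq:in} is clear and \eqref{eq:sign} is
\eqref{eq:VI} multiplied by $1-\rho$. In the interior case,
$\ba^*/(1-\rho)\in\Ab$ for small $\rho$, and $\Mb(\ba^*)=\boldsymbol 0$ by
\eqref{eq:VI}.

We compare the state with $\by(t)=\ba^*-\rho_{t-1}\bw$. Define
\[
\bu(t)=\bmu(t)-\by(t),\qquad
\bg(t)=\mb_j(t)+\frac{\by(t+1)-\by(t)}{\gamma_t}.
\]
The projection onto $\Ab_{\rho_t}$ is nonexpansive and fixes $\by(t+1)$, so
$\|\bu(t+1)\|\le\|\bu(t)-\gamma_t\bg(t)\|$. Hence
\begin{equation}\label{eq:step}
\E_t\|\bu(t+1)\|^2\le\|\bu(t)\|^2-2\gamma_t\ip{\E_t\bg(t)}{\bu(t)}
+\gamma_t^2\,\E_t\|\bg(t)\|^2 .
\end{equation}
Since $\rho_{t-1}-\rho_t=O(\rho_t/t)$, we also have
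\begin{equation}\label{eq:g}
\bg(t)=\mb_j(t)+O(\rho_t\|\bw\|).
\end{equation}
We will bring \eqref{eq:step} into the form required by the following version
of the classical lemmas of Chung \cite{Chung} and Robbins and Siegmund
\cite{RS}.

\begin{lem}\label{lem:rec}
Let $V_t\ge0$ be bounded random variables, with $V_t$ determined by
$\bet(1),\dots,\bet(t-1)$. Suppose that $0<p\le1$, $C>0$, and
$\E_tV_{t+1}\le(1-2/t)V_t+Ct^{-1-p}$ for all large $t$. Then
$\limsup_{t}t^p\,\E V_t\le C$, and $V_t\to0$ almost surely.
\end{lem}
The proof is given in Appendix~\ref{app:rec}.

\subsection{One-point Feedback ($j=1$)}

\begin{assumption}\label{as:lip}
$\Mb$ is Lipschitz continuous on $\Ab$.
\end{assumption}

In \cite{TK22}, $\Mb$ is either twice differentiable, or differentiable and
globally Lipschitz. Both conditions imply Assumption~\ref{as:lip}: under the
first, the Jacobian is continuous, hence bounded on the compact convex set
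$\Ab$.

\begin{theorem}\label{th:one}
Suppose that Assumptions~\ref{as:convex}--\ref{as:lip} hold. Run
Algorithm~\ref{alg} with $j=1$, $\gamma_t=4/(\nu t)$, $\sigma_t=bt^{-1/4}$ and
$\rho_t=t^{-1/4+\varepsilon}$, where $b>0$ and $0<\varepsilon<1/4$. Then
$\bmu(t)\to\ba^*$ almost surely, $\bxi(t)\to\ba^*$ in probability, and
\[
\E\|\bmu(t)-\ba^*\|^2=
\begin{cases}
O(t^{-1/2}),&\text{if $\ba^*$ is interior to $\Ab$},\\
\Theta(t^{-1/2+2\varepsilon}),&\text{if $\ba^*$ is on the boundary of $\Ab$}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\beta_t=\sigma_t+\rho_t\|\bw\|$. Then $\beta_t^2=O(t^{-p})$, where $p=1/2$
in the interior case and $p=1/2-2\varepsilon$ in the boundary case.
Lemma~\ref{lem:est}, \eqref{eq:g} and Assumption~\ref{as:lip} give
$\E_t\bg(t)=\Mb(\bmu(t))+O(\beta_t)$. Also
$\Mb(\by(t))=\Mb(\ba^*)+O(\beta_t)$. Thus
\[
\E_t\bg(t)=\big[\Mb(\bmu(t))-\Mb(\by(t))\big]+\Mb(\ba^*)+O(\beta_t).
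\]
Take the inner product with $\bu(t)$. The bracket contributes at least
$\nu\|\bu(t)\|^2$ by strong monotonicity. The contribution of $\Mb(\ba^*)$ is
nonnegative by \eqref{eq:sign}. With Young's inequality we get
\begin{equation}\label{eq:key}
\ip{\E_t\bg(t)}{\bu(t)}\ge\nu\|\bu(t)\|^2-O(\beta_t)\|\bu(t)\|
\ge\frac\nu2\|\bu(t)\|^2-O(\beta_t^2).
\end{equation}
By Lemma~\ref{lem:est} and \eqref{eq:g}, the last term of \eqref{eq:step} is
$O(\gamma_t^2/\sigma_t^2)=O(t^{-3/2})$. Therefore
\[
\E_t\|\bu(t+1)\|^2\le\Big(1-\frac4t\Big)\|\bu(t)\|^2+O(t^{-1-p}).
\]
By Lemma~\ref{lem:rec}, $\bu(t)\to\boldsymbol 0$ almost surely and
$\E\|\bu(t)\|^2=O(t^{-p})$. The same holds for
$\bmu(t)-\ba^*=\bu(t)+O(\beta_t)$. The claim on $\bxi(t)$ follows because
$\sigma_t\bet(t)\to\boldsymbol 0$ in probability. Finally, if $\ba^*$ is on the
boundary, then $\|\bmu(t)-\ba^*\|\ge R\rho_{t-1}$ by \eqref{eq:margin}, which is
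the matching lower bound.
\end{proof}

\begin{rem}\label{rem:eps}
The bound printed in \cite[Theorem 2]{TK22} is $O(t^{-1/2+\varepsilon})$.
Theorem~\ref{th:one} gives this bound for every equilibrium when
$\rho_t=t^{-1/4+\varepsilon/2}$. With the printed choice
$\rho_t=t^{-1/4+\varepsilon}$, it gives a better bound for interior equilibria,
and shows that $\varepsilon$ must be replaced by $2\varepsilon$ for all others.
\end{rem}

\subsection{Two-point Feedback ($j=2$)}

Here $\sigma_t$ and $\rho_t$ are so small that the bias need not be squared. We
therefore use neither \eqref{eq:sign} nor Assumption~\ref{as:lip}.

\begin{theorem}\label{th:two}
Suppose that Assumptions~\ref{as:convex}--\ref{as:ball} hold. Run
Algorithm~\ref{alg} with $j=2$ and the parameters \eqref{eq:param}, where
$1\le r<s$. Then $\bmu(t)\to\ba^*$ almost surely, $\bxi(t)\to\ba^*$ in
probability, and $\E\|\bmu(t)-\ba^*\|^2=O(1/t)$.
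\end{theorem}

\begin{proof}
Write $\ba(t)-\ba^*=\bu(t)+\be(t)$, where
$\be(t)=\ba(t)-\bmu(t)-\rho_{t-1}\bw$. Lemma~\ref{lem:est} gives
$\E_t\|\be(t)\|=O(\rho_t)$. By strong monotonicity and \eqref{eq:VI},
\[
\ip{\Mb(\ba(t))}{\bu(t)+\be(t)}\ge\nu\|\bu(t)+\be(t)\|^2
\ge\nu\|\bu(t)\|^2-2\nu\|\bu(t)\|\,\|\be(t)\| .
\]
The vectors $\bu(t)$ and $\Mb(\ba(t))$ are uniformly bounded, since $\Ab$ is
compact. Applying $\E_t$, and then Lemma~\ref{lem:est} and \eqref{eq:g}, we find
\begin{equation}\label{eq:crude}
\ip{\E_t\bg(t)}{\bu(t)}\ge\nu\|\bu(t)\|^2-O(\rho_t+1/t).
\end{equation}
Now $\rho_t=O(1/t)$ and $\E_t\|\bg(t)\|^2=O(1)$, so \eqref{eq:step} becomes
\[
\E_t\|\bu(t+1)\|^2\le\Big(1-\frac8t\Big)\|\bu(t)\|^2+O(t^{-2}).
\]
Lemma~\ref{lem:rec} applies with $p=1$. All claims follow from
$\bmu(t)-\ba^*=\bu(t)+O(1/t)$ and $\bxi(t)=\bmu(t)+\sigma_t\bet(t)$.
\end{proof}

\subsection{Discussion}\label{sec:disc}

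The proofs above do not depend on this subsection, which compares them with
earlier work and examines the hypotheses.

Inequality \eqref{eq:key} replaces Propositions 1--6 of \cite{TK22}, on the
smoothed pseudo-gradient and the auxiliary equilibria, together with the lemma
there on projections onto moving sets. It also avoids the corresponding steps in
\cite[Lemmas 3 and 4]{DFR}, and the second-order expansion in
\cite[Proposition 1]{TK23}. This is why no derivative of $\Mb$ appears.
Lemma~\ref{lem:est} replaces Lemmas 2--5 of \cite{TK22}, and removes the growth
condition on the costs. Note also that
$\ba^*+\bu(t)=\bmu(t)+\rho_{t-1}\bw$ lies in $\Ab$, so that in the proof of
Theorem~\ref{th:one} we have $\E_t\bg(t)=\Mb(\ba^*+\bu(t))+O(\beta_t)$. Hence
both theorems remain true if Assumption~\ref{as:mon} is weakened to the strong
variational stability of \cite{TK23}, that is, to
$\ip{\Mb(\bx)}{\bx-\ba^*}\ge\nu\|\bx-\ba^*\|^2$ on $\Ab$.

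Assumption~\ref{as:ball} cannot simply be deleted. Take $N=d=1$, $\Ab=[1,2]$ and
$J_1(x)=(x-1)(x-3)$, so that $\ba^*=2$, and use the parameters of
Theorem~\ref{th:one}. Then $\bmu(2)=0=1-\rho_1$. The events
$\{\sigma_t\bet(t)\le\rho_{t-1}\}$, $t\ge2$, are independent, each has
probability at least $1/2$, and their complements have summable probabilities.
So they all occur with positive probability. In that case induction gives
$\ba(t)=1$, $\mb_1(t)=0$ and $\bmu(t+1)=1-\rho_t$ for all $t\ge2$, and the state
converges to $1\ne\ba^*$.

Finally, in the earlier paper \cite{TK20} the symbol $(1-\rho)\Ab$ denotes the
inner parallel set $\{\bx:B(\bx,\rho)\subseteq\Ab\}$, and \cite{TK22} can also be
read in that way. Our proofs use the closed convex sets $\Ab_\rho$ only through
\eqref{eq:margin}, \eqref{eq:in} and \eqref{eq:sign}, so they apply to this
reading as follows.

\begin{prop}\label{prop:parallel}
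Replace the dilations in Algorithm~\ref{alg} by inner parallel sets, and
Assumption~\ref{as:ball} by the requirement that $\Ab$ have nonempty interior.
Start the algorithm at a time when these sets are nonempty.
\begin{enumerate}
\item[(a)] Theorem~\ref{th:two} holds, and so do the two convergence statements
of Theorem~\ref{th:one}.
\item[(b)] The rates of Theorem~\ref{th:one} hold if, for each $i$, either $A_i$
is a polytope or $\ba^{*i}$ belongs to a closed ball of positive radius
contained in $A_i$.
\item[(c)] They fail for general convex sets. For $N=1$ and
$J_1(\bx)=\|\bx\|^2/2$ there is a convex body $\Ab\subset\R^3$ such that
$t^{3/8}\,\E\|\bmu(t)-\ba^*\|^2\to\infty$ for every choice of $b$ and
$\varepsilon$ in Theorem~\ref{th:one}.
\end{enumerate}
\end{prop}
The proof is given in Appendix~\ref{app:parallel}. By (c), the dilation is the
only one of the two readings under which the one-point rate holds for all convex
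bodies.

\section{Conclusion}\label{sec:conclusion}

Both rates of \cite{TK22} follow from the usual one-step inequality for
projected stochastic gradients, once the error is measured from a rescaled Nash
equilibrium. For inner parallel sets we have given sufficient conditions for the
one-point rate and a counterexample. We have not characterized the action sets
for which that variant attains the rate.

\appendix

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

We omit the argument $t$ of the vectors. Let $K$ bound all $|J_i|$ and
$\|\nabla J_i\|$ on $\Ab$. Since $\bmu\in\Ab$ and the projection is
nonexpansive, $\|\ba-\bmu\|\le\sigma_t\|\bet\|$. Hence
\[
\|\mb_1\|\le K\|\bet\|/\sigma_t,\qquad \|\mb_2\|\le K\|\bet\|^2 .
\]
This proves every claim except the one on the mean.

The function $F_i=J_i\circ\Proj_{\Ab}$ is bounded and $K$-Lipschitz on
$\R^{Nd}$, and $J_i(\ba)=F_i(\bxi)$. In particular, $F_i$ is absolutely
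continuous on every line, and its partial derivatives exist almost everywhere
and are bounded by $K$. The term $J_i(\bmu)$ in $\mb_2$ does not affect the
mean, because $\E_t\bet=\boldsymbol 0$. The standard normal density satisfies
$\varphi'(x)=-x\varphi(x)$, so integration by parts in the single variable
$\eta^i_k$ shows that the $k$th coordinate of $\E_t\mb^i_j$ is
\[
\E_t\Big[F_i(\bmu+\sigma_t\bet)\,\frac{\eta^i_k}{\sigma_t}\Big]
=\E_t\,\frac{\partial F_i}{\partial x^i_k}(\bxi).
\]
If $\sigma_t\|\bet\|<R\rho_{t-1}$, then $\bxi$ is interior to $\Ab$ by
\eqref{eq:margin}. In that case $\ba=\bxi$, and the derivative on the right is
the $k$th coordinate of $\Mb_i(\ba)$. Otherwise the two differ by at most $2K$.
By Markov's inequality with the exponent $q=1/(s-r)$, each coordinate of
$\E_t\mb_j-\E_t\Mb(\ba)$ is therefore at most
\[
2K\Pr\{\sigma_t\|\bet\|\ge R\rho_{t-1}\}
\le2K\Big(\frac{\sigma_t}{R\rho_{t-1}}\Big)^{q}\,\E\|\bet\|^q=O(1/t)
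\]
in absolute value. \qed

\section{Proof of Lemma~\ref{lem:rec}}\label{app:rec}

Take expectations and multiply by $t(t-1)$ to get
\[
t(t-1)\,\E V_{t+1}\le(t-1)(t-2)\,\E V_t+Ct^{1-p}.
\]
Summing up to $T$ gives $T(T-1)\,\E V_{T+1}\le O(1)+CT^{2-p}$, which proves the
first claim. For large $t$, the sequence $V_t+C\sum_{k\ge t}k^{-1-p}$ is a
nonnegative supermartingale. So $V_t$ converges almost surely, and the limit is
zero by Fatou's lemma. \qed

\section{Proof of Proposition~\ref{prop:parallel}}\label{app:parallel}

In this appendix $\Ab_\rho=\{\bx:B(\bx,\rho)\subseteq\Ab\}$. This closed convex
set is the product of the inner parallel sets of the $A_i$. Property
\eqref{eq:margin} holds with $R=1$, so Lemma~\ref{lem:est} remains valid.

\paragraph{Part (a).}
Choose a ball $B(\bx_0,R_0)\subseteq\Ab$ with $R_0>0$. By convexity,
$\bw=(\ba^*-\bx_0)/R_0$ satisfies \eqref{eq:in} for $\rho\le R_0$. The proof of
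Theorem~\ref{th:two} needs nothing more. The derivation of \eqref{eq:crude} is
also valid for $j=1$. With the parameters of Theorem~\ref{th:one}, inequalities
\eqref{eq:step} and \eqref{eq:crude} allow us to apply Lemma~\ref{lem:rec} with
$p=1/4-\varepsilon$, and the two convergence statements follow.

\paragraph{Part (b).}
It suffices to find $\bw$ satisfying \eqref{eq:in} and \eqref{eq:sign}, with
$\bw=\boldsymbol 0$ when $\ba^*$ is interior. Since \eqref{eq:VI} holds for each
player separately, we can choose each $\bw^i$ separately. If $\ba^{*i}$ is
interior to $A_i$, take $\bw^i=\boldsymbol 0$. Suppose now that it is on the
boundary.

If $\ba^{*i}$ belongs to a ball contained in $A_i$, let $\bw^i$ be the outer
unit normal of that ball at $\ba^{*i}$. Then \eqref{eq:in} holds for small
$\rho$. Moreover $\bx^i+\rho\bw^i\in A_i$ for $\bx\in\Ab_\rho$, so \eqref{eq:VI}
gives \eqref{eq:sign}.

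If $A_i$ is a polytope, describe it by finitely many inequalities
$\ip{\bn_k}{\cdot}\le h_k$ with unit vectors $\bn_k$. Its inner parallel set is
given by $\ip{\bn_k}{\cdot}\le h_k-\rho$. Let $W$ be the polyhedron of vectors
$\bz$ with $\ip{\bn_k}{\bz}\ge1$ for all $k$ active at $\ba^{*i}$. It is nonempty
because $A_i$ has an interior point. Every $\bz\in W$ satisfies the $i$th block
of \eqref{eq:in} for small $\rho$, so $\ip{\Mb_i(\ba^*)}{\bz}\le0$ by
\eqref{eq:VI}. This linear function therefore attains its maximum over $W$ at
some $\bw^i$. For $\bx\in\Ab_\rho$ we have $(\ba^{*i}-\bx^i)/\rho\in W$, and
maximality gives \eqref{eq:sign}.

\paragraph{Part (c).}
Here $\Mb(\bx)=\bx$ and $\nu=1$. For $0\le v\le1/4$ put
\[
\psi(v)=v-v^{3/2},\quad \theta(v)=\tfrac13v^{3/4},\quad
\be_v=(\cos\theta(v),\sin\theta(v),0),\quad \bz(v)=(1+v)\be_v .
\]
Note that $1/4\le\psi'\le1$. Let $\Ab$ be the convex hull of the balls
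$B(\bz(v),\psi(v))$. Then $\bz(v)\in\Ab_{\psi(v)}$, and we claim that
\begin{equation}\label{eq:minnorm}
\ip{\bz(v)}{\bx-\bz(v)}\ge0\qquad\text{for all }\bx\in\Ab_{\psi(v)} .
\end{equation}
Let $h\in[0,1/4]$ and $\Delta=\theta(h)-\theta(v)$. The mean value theorem, in
the variable $\sqrt v$, gives
$\Delta^2\le\frac14\max(\sqrt h,\sqrt v)(\sqrt h-\sqrt v)^2$. Consequently,
\[
\psi(v)+\psi'(v)(h-v)-\psi(h)
=(\sqrt h-\sqrt v)^2\big(\sqrt h+\tfrac12\sqrt v\big)\ge\Delta^2 .
\]
Also $\ip{\be_v}{\bz(h)-\bz(v)}=(1+h)\cos\Delta-(1+v)\ge h-v-\Delta^2$. Together
these give
\[
\psi(h)-\psi'(v)\ip{\be_v}{\bz(h)-\bz(v)}\le\psi(v).
\]
Hence the unit vectors
$\bn_\pm=-\psi'(v)\be_v\pm\big(0,0,\sqrt{1-\psi'(v)^2}\big)$ satisfy
$\ip{\bn_\pm}{\bx-\bz(v)}\le\psi(v)$ on each of the balls, and so on $\Ab$. It
follows that $\ip{\bn_\pm}{\bx-\bz(v)}\le0$ on $\Ab_{\psi(v)}$. Adding these two
inequalities proves \eqref{eq:minnorm}. The case $v=0$ shows that
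$\ba^*=\bz(0)$.

Inequality \eqref{eq:step} holds for any deterministic points
$\by(t)\in\Ab_{\rho_{t-1}}$. We take $\by(t)=\bz(\psi^{-1}(\rho_{t-1}))$, and
put $r=1/4-\varepsilon$ and $\delta_t=\frac13t^{-3r/4}$. As $v\to0$ we have
$\psi'(v)\to1$, $\|\bz(v)-\bz(0)\|\sim\frac13v^{3/4}$ and
$\|\bz'(v)\|\sim\frac14v^{-1/4}$. Thus
\[
\|\by(t)-\ba^*\|\sim\delta_t,\qquad
\frac{\|\by(t+1)-\by(t)\|}{\gamma_t}\sim\frac{3r}{16}\,\delta_t,\qquad
\sigma_t=o(\delta_t).
\]
By Lemma~\ref{lem:est}, $\|\E_t\bg(t)-\bmu(t)\|\le\delta_t/4$ for large $t$. By
\eqref{eq:minnorm}, $\ip{\bmu(t)}{\bu(t)}\ge\|\bu(t)\|^2$. So
$\ip{\E_t\bg(t)}{\bu(t)}\ge\frac12\|\bu(t)\|^2-\delta_t^2/32$. The last term of
\eqref{eq:step} is $O(t^{-3/2})=o(\delta_t^2/t)$, and therefore
\[
\E_t\|\bu(t+1)\|^2\le\Big(1-\frac4t\Big)\|\bu(t)\|^2+\frac{\delta_t^2}{2t}
\]
for large $t$. Lemma~\ref{lem:rec}, with $p=3r/2$ and $C=1/18$, gives
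$\limsup_t\E\|\bu(t)\|^2/\delta_t^2\le1/2$. By the triangle inequality in $L^2$,
\[
\liminf_{t\to\infty}\frac{\E\|\bmu(t)-\ba^*\|^2}{\delta_t^2}
\ge\Big(1-\frac1{\sqrt2}\Big)^2 .
\]
Since $\delta_t^2=\frac19t^{-3r/2}$ and $3r/2<3/8$, this proves (c). \qed

\end{document}
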